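# Exact Decomposition by Correlated Total Variation: A Short Proof Without Dual Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 3DCTV-RPCA model of Peng, Wang, Zhang, Wang and Meng separates a low-rank, locally smooth matrix from sparse errors by penalizing the nuclear norms of its three gradient maps. Their exact recovery theorem was obtained through a reformulation of the model, an elimination lemma, and a dual certificate built by a golfing scheme. Is this machinery necessary? We prove the theorem without any of it, with the same order of rank, a constant fraction of errors, and the same trade-off parameter and probability bound. The proof rests on one inequality, which bounds the $\ell_1$ mass that a perturbation can place on a random set. Apart from scalar Chernoff bounds, the only probabilistic result quoted is a standard norm bound for a matrix with independent entries. Recovery holds simultaneously for all error values on the random support.

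**Index Terms:** exact recovery, Robust PCA, correlated total variation, dyadic averaging, contraction principle.

## 1 Introduction

Hyperspectral images and videos are strongly correlated across bands or frames, and they vary slowly between neighboring pixels. They are also often damaged by sparse gross errors. Robust PCA (RPCA) [2] uses the first property to remove such errors. To use both, Peng et al. [1] replaced the nuclear norm of the data by the nuclear norms of its gradient maps. Their main theorem states that the resulting model, 3DCTV-RPCA, is exact with high probability when the gradient maps are incoherent and the errors are randomly located.

Their argument follows the dual certificate method. A certificate must meet constraints on the tangent spaces and on the error support at once, which calls for an iterative construction. For 3DCTV-RPCA, the two kinds of constraint are also linked by an ill-conditioned difference operator.

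We instead estimate the objective directly. The contributions are as follows.

1. We prove the recovery theorem of [1] from three short lemmas. There is no golfing scheme, Neumann series, elimination lemma or estimate of a sampling operator on a tangent space.
2. We handle the difference operator by local averaging. It need not be invertible, so zero padding and periodic boundaries are covered together.
3. We obtain a slightly stronger conclusion. The errors may be chosen after their support is known, and the objective grows linearly away from the true solution.

Section 2 reviews earlier work, and Sections 3 and 4 give the notation and the model. Section 5 states the theorem and outlines the proof, and Section 6 concludes. The complete proof is in the Appendix.

## 2 Related Work

### 2.1 Robust PCA

Candès, Li, Ma and Wright [2] proved exact recovery for Principal Component Pursuit (PCP), which minimizes $\|X\|_*+\lambda\|S\|_1$ subject to $M=X+S$. They reduce to random signs by elimination and derandomization, and then build a certificate in two pieces. One piece comes from the golfing scheme of Gross [3], and the other from a Neumann series. The analysis relies on the sampling estimates of Candès and Recht [4]. From this line of work we keep the subgradient inequality, an elementary consequence of incoherence, and the passage between uniform and Bernoulli supports.

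The closest precedent for our key inequality is due to Gong, Lai and Ma [5]. For a nonconvex model, they bound the $\ell_1$ mass that a matrix in the tangent space can place on a random set. They use generic chaining, and they allow a corruption rate of order $1/\log n$ and a rank below the square root of the dimension. We need an inequality for all matrices, involving a difference operator, at a constant corruption rate and nearly linear rank.

### 2.2 Robust PCA with Local Smoothness

The model and theorem considered here are those of [1]. Our description of their proof is based on the outline in [1, Sec. 5.3]. The details are in a supplementary file, which we have not consulted. Wang et al. [6] extended the model to tensors. A recent guarantee for another transformed nuclear norm [7] also proceeds by golfing. We know of no earlier proof of the theorem that avoids a certificate construction.

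Two classical ideas enter our proof. The averaging in Lemma 2 is a bottom-up variant of the Calderón–Zygmund decomposition [8], and dyadic analysis has been used for total variation recovery by Needell and Ward [9]. Lemma 3 is a version for probabilities of the Rademacher contraction principle [10, Thm. 4.12]. Its proof is the one-coordinate argument familiar from that principle and from Pajor's form of the Sauer–Shelah lemma [11]. Both lemmas are proved in full.

## 3 Notations and Preliminaries

An $h\times w\times s$ tensor is identified with its $n_1\times n_2$ unfolding, where $n_1=hw$ and $n_2=s$. Put $n=n_{(1)}=\max(n_1,n_2)$ and $n_{(2)}=\min(n_1,n_2)$.

The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. The norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ and the absolute value $|H|$ are entrywise. The entry of $H$ at position $a$ is $H_a$, and $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. A random variable $\xi$ is *symmetric* if $\xi$ and $-\xi$ have the same law.

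For $i=1,2,3$, the operator $\nabla_i$ acts on each fiber of the $i$-th mode by
$$(x_1,\dots,x_d)\mapsto(x_2-x_1,\dots,x_{d+1}-x_d).$$
Here $x_{d+1}=0$ (zero padding) or $x_{d+1}=x_1$ (periodic boundary). Both conventions occur in [1]. Backward differences reduce to these, up to sign, by reading the fibers in reverse. In every case,
$$\|\nabla_iH\|_1\le2\|H\|_1.\tag{1}$$

Given a singular value decomposition (SVD) $G=U\Sigma V^T$, define the orthogonal projections
$$\mathcal P_{T^\perp}Z=(I-UU^T)Z(I-VV^T),\qquad \mathcal P_TZ=Z-\mathcal P_{T^\perp}Z.$$
The usual subgradient inequality is
$$\|G+Z\|_*\ge\|G\|_*+\langle UV^T,Z\rangle+\|\mathcal P_{T^\perp}Z\|_*.\tag{2}$$
To see this, take a compact SVD $U'\Sigma'V'^T$ of $\mathcal P_{T^\perp}Z$ and pair $G+Z$ with $UV^T+U'V'^T$, whose spectral norm is at most one.

We quote one result on random matrices.

**Fact** (Bandeira and van Handel [12, Cor. 3.12]). *Let $W=W^T$ be a $k\times k$ matrix whose entries on and above the diagonal are independent symmetric variables in $[-1,1]$. Suppose that $\sum_j\mathbb EW_{ij}^2\le\sigma^2$ for every $i$. Then, for a numerical constant $c_0$ and all $t\ge0$,*
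$$\mathbb P(\|W\|\ge3\sigma+t)\le k\,e^{-t^2/c_0}.$$

## 4 The Correlated Total Variation Regularization

Given $M=X_0+S_0$, the 3DCTV-RPCA model is
$$\min_{X,S}\ \sum_{i=1}^3\|\nabla_iX\|_*+3\lambda\|S\|_1\quad\text{s.t.}\quad M=X+S.\tag{3}$$
We write $f(X)$ for the objective at the feasible pair $(X,M-X)$.

## 5 Recovery Guarantee of 3DCTV-RPCA

### 5.1 Incoherence Conditions

Let $r=\operatorname{rank}(X_0)$. Each $\nabla_i$ is a left or right matrix multiplication, so $\nabla_iX_0$ has an SVD $U_i\Sigma_iV_i^T$ in which $U_i$ and $V_i$ have at most $r$ columns. With $\hat e_k$ denoting the standard basis vectors, the assumptions of [1] are, for $i=1,2,3$,
$$\max_k\|U_i^T\hat e_k\|^2\le\frac{\mu r}{n_1},\qquad\max_k\|V_i^T\hat e_k\|^2\le\frac{\mu r}{n_2},\qquad\|U_iV_i^T\|_\infty\le\sqrt{\frac{\mu r}{n_1n_2}}.\tag{4}$$

### 5.2 Main Theorem

**Theorem 1.** *There are positive numerical constants $\rho_r,\rho_s,c$ with the following property. Let $X_0$ satisfy (4), let $\Omega$ be a uniformly random set of $m$ positions, and let $\lambda=1/\sqrt n$. Assume that*
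$$r\le\rho_r\,n_{(2)}\,\mu^{-1}(\log n)^{-2}\qquad\text{and}\qquad m\le\rho_sn_1n_2.\tag{5}$$
*Then, with probability at least $1-cn^{-10}$, for every $S_0$ supported in $\Omega$ and every $H$,*
$$f(X_0+H)\ge f(X_0)+\frac\lambda4\|H\|_1.\tag{6}$$
*In particular, $(X_0,S_0)$ is the unique solution of (3).*

The rank bound in [1, Thm. 1] is printed with $n_2$. It agrees with (5) under the convention $n_1\ge n_2$, which appears in [1, Sec. 6.2].

For wide matrices, that $n_2$ has to be read as $n_{(2)}$. Indeed, take $h=w=2$, $n_2=n$ large, $k=\lfloor\sqrt n\rfloor$ and $S_0=0$. Let $X_0$ have ones in columns $2,4,\dots,2k$ of its first row, and zeros elsewhere. Then (4) holds with $r=1$ and $\mu=4n/k$, so $n_2\mu^{-1}(\log n)^{-2}\to\infty$. Nevertheless, $f(0)\le3<\sqrt{2k}\le f(X_0)$.

### 5.3 Flow of the Proof

Only one gradient map is needed to control the errors. Let $\nabla$ be the difference operator along the longest mode, whose length is $d\ge n^{1/3}$. Let $\mathcal P_T$ and $\mathcal P_{T^\perp}$ be the projections associated with $\nabla X_0=U\Sigma V^T$, and put
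$$N(H)=\|H\|_1+\sqrt n\,\|\mathcal P_{T^\perp}\nabla H\|_*.$$
The goal is to show that, with high probability,
$$3\|\mathcal P_\Omega H\|_1\le\|H\|_1+\tfrac14N(H)\quad\text{for all }H.\tag{7}$$
This leaves a margin proportional to $\lambda\|H\|_1$ in the objective. The margin absorbs the terms $U_iV_i^T$ in (2) by Hölder's inequality, which is why no golfing is needed.

The proof has three parts. First, we show that a sparse random sign matrix $R$ satisfies $\langle R,H\rangle\le N(H)/8$ for all $H$. Second, we replace $H$ by $|H|$ on the left, with no loss of probability. This says that the positive positions of $R$ carry little more of $|H|$ than the negative ones. Third, we compare $\Omega$ in this way with two disjoint random sets, which gives (7) and then (6).

## 6 Conclusion

Exact recovery for 3DCTV-RPCA follows from the single inequality (7). Its proof uses the nonsmooth structure of the $\ell_1$ norm only through Lemma 3, and the local structure of the difference operator only through one summation by parts. As in [1], the constants $\rho_r$ and $\rho_s$ are not optimized, and those given by our argument are very small. Finding constants near the phase transition observed in [1] would require a finer analysis.

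## Appendix: Proof of Theorem 1

We may assume that $n$ exceeds a numerical constant $n_0$, since the theorem is vacuous for $n\le n_0$ once $c\ge n_0^{10}$. Put
$$\nu=2\rho_r/(\log n)^2,$$
so that $2\mu r/n_{(2)}\le\nu$ by (5).

### A.1 Random Signs

**Lemma 1.** *Let $Y\in\mathbb R^{n_1\times n_2}$ have independent symmetric entries in $[-1,1]$, each nonzero with probability at most $q$. For any $\ell>0$, with probability at least $1-4n^{-11}$,*
$$\|Y\|\le3\sqrt{qn}+C\sqrt{\log n}\qquad\text{and}\qquad\|\mathcal P_TY\|_\infty\le\frac{qe^\ell+13\nu\log n}{\ell},$$
*where $C$ is a numerical constant.*

*Proof.* Apply the Fact to $\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$ with $\sigma^2=qn$ and $t^2=12c_0\log n$. The first bound then fails with probability at most $2n^{-11}$.

For a position $a=(j,k)$, let $E^a=\hat e_j\hat e_k^T$ and $Z=\mathcal P_TE^a$, so that $(\mathcal P_TY)_a=\langle Y,Z\rangle$. By (4),
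$$\|Z\|_F^2=1-(1-\|U^T\hat e_j\|^2)(1-\|V^T\hat e_k\|^2)\le\nu.$$
This holds at every position, so also $|Z_b|=|\langle\mathcal P_TE^a,\mathcal P_TE^b\rangle|\le\nu$ for all $b$.

For $|x|\le1$, the power series gives $\cosh(\ell x)\le1+x^2e^\ell$. Hence, by independence and symmetry,
$$\mathbb E\,e^{\pm\ell\langle Y,Z\rangle/\nu}=\prod_b\mathbb E\cosh\frac{\ell Y_bZ_b}{\nu}\le\prod_b\Big(1+qe^\ell\frac{Z_b^2}{\nu^2}\Big)\le e^{qe^\ell/\nu}.$$
By Markov's inequality, $\ell|\langle Y,Z\rangle|>qe^\ell+13\nu\log n$ has probability at most $2n^{-13}$. A union bound over the at most $n^2$ positions $a$ finishes the proof. ∎

**Lemma 2.** *There are numerical constants $p\in(0,1/3]$ and $\rho_r\in(0,24^{-2}]$ such that the following holds for large $n$. Let $R$ have independent entries equal to $1,-1,0$ with probabilities $p,p,1-2p$. Then, with probability at least $1-5n^{-10}$,*
$$\langle R,H\rangle\le\tfrac18N(H)\quad\text{for all }H.$$

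*Proof.* Put $\varepsilon=1/24$. We will write $R=F+\nabla^TQ$, where $\nabla^T$ is the adjoint of $\nabla$, in such a way that with the stated probability
$$\|F\|_\infty\le\varepsilon,\qquad\|\mathcal P_TQ\|_\infty\le\varepsilon,\qquad\|Q\|\le\varepsilon\sqrt n.\tag{8}$$
This suffices, because (1) and (8) give
$$\langle R,H\rangle=\langle F,H\rangle+\langle\mathcal P_TQ,\nabla H\rangle+\langle Q,\mathcal P_{T^\perp}\nabla H\rangle\le3\varepsilon N(H).$$

*Step 1: average wherever an entry is large.* Let $L$ be the power of two with $12\log n\le L<24\log n$. For large $n$, we have $L\le d$ and $4L\le n$.

For $\ell=1,2,4,\dots,L$, cut each fiber of the longest mode after every multiple of $\ell$ that is at most $d-\ell$. Call the pieces *$\ell$-blocks*. Their lengths lie in $[\ell,2\ell)$, and each $2\ell$-block is a union of $\ell$-blocks.

Start with $F_1=R$. For $\ell=2,4,\dots,L$, call an $\ell$-block *active* if $F_{\ell/2}$ has an entry of magnitude greater than $\varepsilon$ in it. Obtain $F_\ell$ from $F_{\ell/2}$ by replacing the entries of each active block with their mean. Put $F=F_L$. All entries stay in $[-1,1]$, and $F_\ell$ has the same sum as $R$ on each $\ell$-block.

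Suppose that $F_\ell$ has an entry of magnitude greater than $\varepsilon$ in some $\ell$-block. That block is a singleton or is active, so the entry equals the mean of $R$ on it. The block therefore contains more than $\varepsilon\ell$ nonzero entries of $R$.

Call an $\ell$-block *crowded* if it contains more than $\varepsilon\ell/2$ nonzero entries of $R$. The last observation, at scale $\ell/2$, shows that every active $\ell$-block is crowded. At scale $L$, it shows that $\|F\|_\infty\le\varepsilon$ unless some $L$-block is crowded. By a union bound over its subsets, a given $\ell$-block is crowded with probability at most
$$2^{2\ell}(2p)^{\varepsilon\ell/2}=\theta^\ell,\qquad\theta:=4(2p)^{\varepsilon/2}.$$
Take $p$ small enough that $\theta<1/e$. The first bound in (8) then fails with probability at most $n^2e^{-L}\le n^{-10}$.

*Step 2: sum by parts.* Fix $\ell\ge2$ and an $\ell$-block with consecutive positions $a_1,\dots,a_t$. On this block, $D=F_{\ell/2}-F_\ell$ has sum zero and entries bounded by $2$. Define
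$$(Q_\ell)_{a_k}=-(D_{a_1}+\dots+D_{a_k}),\qquad 1\le k\le t.$$
Then $|(Q_\ell)_{a_k}|\le2\min(k,t-k)\le2\ell$. In particular $(Q_\ell)_{a_t}=0$, and
$$\sum_{k\le t}D_{a_k}H_{a_k}=\sum_{k<t}(Q_\ell)_{a_k}(H_{a_{k+1}}-H_{a_k}).$$
Summing over blocks gives $F_{\ell/2}-F_\ell=\nabla^TQ_\ell$ under either boundary convention. Hence $R=F+\nabla^TQ$ with $Q=Q_2+Q_4+\dots+Q_L$.

*Step 3: split into matrices with independent entries.* On each $\ell$-block, $Q_\ell$ is an odd function of the entries of $R$ in that block, and it vanishes unless the block is active.

For $1\le k\le2\ell$, let $Y_{\ell,k}$ equal $Q_\ell/(2\ell)$ at the $k$-th position of each $\ell$-block that has one, and zero elsewhere. Then
$$Q_\ell=2\ell\sum_{k=1}^{2\ell}Y_{\ell,k}.$$
Since the blocks are disjoint, each $Y_{\ell,k}$ satisfies the hypotheses of Lemma 1 with $q=\theta^\ell$. Apply that lemma with parameter $\ell$ to each of these at most $4L\le n$ matrices. Over powers of two up to $L$, we have $\sum\ell\le2L$ and $\sum\ell^2\le2L^2$. So, with probability at least $1-4n^{-10}$, the triangle inequality gives
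$$\|\mathcal P_TQ\|_\infty\le4\sum_{\ell\ge1}\ell(e\theta)^\ell+104\,L\nu\log n,$$
$$\frac{\|Q\|}{\sqrt n}\le12\sum_{\ell\ge1}\ell^2\theta^{\ell/2}+8CL^2\sqrt{\frac{\log n}{n}}.$$

Both series tend to zero with $p$. Fix $p\le1/3$ so that the first term on each right side is at most $\varepsilon/2$. Since $L\nu\log n\le48\rho_r$, the choice $\rho_r=10^{-4}\varepsilon$ gives $104L\nu\log n\le\varepsilon/2$. The remaining term is at most $\varepsilon/2$ for large $n$. This proves (8). ∎

### A.2 From Signs to Absolute Values

**Lemma 3.** *Let $R$ have independent symmetric entries in $\{0,\pm1\}$. For any real function $\Phi$ on matrices,*
$$\mathbb P\big(\exists H:\ \langle R,|H|\rangle>\Phi(H)\big)\le\mathbb P\big(\exists H:\ \langle R,H\rangle>\Phi(H)\big).$$

*Proof.* We replace $|H_a|$ by $H_a$ one position at a time and show that the probability never decreases. Condition on all entries of $R$ except $R_a$. For a fixed function $g$, the events before and after the replacement are
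$$A=\{\exists H:\ g(H)+R_a|H_a|>0\},\qquad B=\{\exists H:\ g(H)+R_aH_a>0\}.$$
They coincide when $R_a=0$. If $A$ holds for $R_a=-1$, the same $H$ shows that $B$ holds for both signs. If $A$ holds for $R_a=1$, the same $H$ shows that $B$ holds for at least one sign. Thus $B$ holds for at least as many of the two equally likely signs as $A$ does. ∎

### A.3 Completion of the Proof

Take $p$ and $\rho_r$ from Lemma 2, and set $\rho_s=p/2$.

*Proof of (7).* Independently assign each position to one of three disjoint sets $\Omega_0,\Omega_1,\Omega_2$, with probability $p$ each, or to none of them. For $j=1,2$, the matrix $\mathbf 1_{\Omega_0}-\mathbf 1_{\Omega_j}$ has the law of $R$ in Lemma 2. By Lemma 2 and Lemma 3 with $\Phi=N/8$, with probability at least $1-10n^{-10}$,
$$\|\mathcal P_{\Omega_0}H\|_1\le\|\mathcal P_{\Omega_j}H\|_1+\tfrac18N(H)\qquad\text{for all }H\text{ and }j=1,2.$$
Add these two inequalities, and then add $\|\mathcal P_{\Omega_0}H\|_1$ to both sides. Since the three sets are disjoint, this gives (7) for $\Omega_0$, and hence for every subset of $\Omega_0$.

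By Chernoff's bound, $\mathbb P(|\Omega_0|<m)\le e^{-pn_1n_2/8}\le n^{-10}$ for large $n$. Choose $\Omega$ uniformly among the $m$-subsets of $\Omega_0$ if $|\Omega_0|\ge m$, and uniformly among all $m$-sets otherwise. Its law is invariant under permutations of the positions, so it is uniform. Thus (7) holds with probability at least $1-11n^{-10}$.

*Proof of (6).* Assume (7), and let $S_0$ be any matrix supported in $\Omega$. The triangle inequality gives
$$3\big(\|S_0-H\|_1-\|S_0\|_1\big)\ge3\|H\|_1-6\|\mathcal P_\Omega H\|_1\ge\|H\|_1-\tfrac12N(H).$$
By (4) and (5), $\|U_iV_i^T\|_\infty\le\lambda\sqrt{\rho_r}\le\lambda/24$. Hence, by (1),
$$\sum_{i=1}^3|\langle U_iV_i^T,\nabla_iH\rangle|\le\frac\lambda4\|H\|_1.$$
Apply (2) to the three gradient maps, keeping its last term only for the longest mode. Since $\lambda\sqrt n=1$,
$$\begin{aligned}f(X_0+H)-f(X_0)&\ge\|\mathcal P_{T^\perp}\nabla H\|_*-\frac\lambda4\|H\|_1+\lambda\|H\|_1-\frac\lambda2N(H)\\&=\frac\lambda2N(H)-\frac\lambda4\|H\|_1\ \ge\ \frac\lambda4\|H\|_1.\end{aligned}$$
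This proves Theorem 1 with $c=\max(11,n_0^{10})$. ∎

**Remark.** If every $\nabla_i$ is replaced by the identity, (3) becomes PCP and no averaging is needed. Lemma 1 with $Y=R$, $q=2p$ and $\ell=1$ gives (8) with $F=0$ and $Q=R$, for small enough $p$ and $\rho_r$, even when $\nu=2\rho_r/\log n$. Sections A.2 and A.3 are unchanged. So the same argument proves the theorem of [2], with $(\log n)^{-1}$ in place of $(\log n)^{-2}$ in the rank bound.

## References

[1] J. Peng, Y. Wang, H. Zhang, J. Wang, and D. Meng, "Exact decomposition of joint low rankness and local smoothness plus sparse matrices," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 45, no. 5, 2023. arXiv:2201.12592.

[2] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, vol. 58, no. 3, 2011.

[3] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

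[4] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, vol. 9, no. 6, 2009.

[5] P. Gong, L. Lai, and J. Ma, "Certifying optimality in nonconvex robust PCA," arXiv:2601.21333, 2026.

[6] H. Wang, J. Peng, W. Qin, J. Wang, and D. Meng, "Guaranteed tensor recovery fused low-rankness and smoothness," arXiv:2302.02155, 2023.

[7] W. Zhou, F. Zhang, W. Qin, and J. Huang, "Robust tensor completion via reflective convolution nuclear norm minimization," arXiv:2610.04979, 2026.

[8] A. P. Calderón and A. Zygmund, "On the existence of certain singular integrals," *Acta Math.*, vol. 88, 1952.

[9] D. Needell and R. Ward, "Stable image reconstruction using total variation minimization," *SIAM J. Imaging Sci.*, vol. 6, no. 2, 2013.

[10] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[11] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

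[12] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, vol. 44, no. 4, pp. 2479–2506, 2016.
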